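# The exact value of unlabelled examples for kernel regression in the attainable case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised least squares regression with a bounded kernel and outputs in $[-M,M]$. The priors are defined by a source condition of order $r\ge\frac12$ and radius $C$ on the target function, and by an effective dimension of order at most $\lambda^{-s}$, with $0<s<1$. The target need not coincide with the regression function. In this range unlabelled examples do not change the minimax rate, and we determine their effect on the constant.

For the least favourable kernel, and $\tau$ unlabelled examples per label, we find the exact asymptotic minimax risk. Up to a threshold $\tau_1>0$, an unlabelled example is worth exactly as much as a labelled one. Exactly when $\tau\ge 2rC^2/(sM^2)$, the unlabelled sample is worth as much as full knowledge of the marginal measure. The risk is attained by a regularization method which, for $\tau\ge\tau_1$, leaves the labelled inputs out of the empirical covariance operator. No estimator that sees only the pooled covariance operator and the label vector $g_{\mathbf z}$ attains it when $0<\tau<\infty$. The best such estimator loses a factor of at most $4/3$ in sample size, and this bound is sharp.

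## 1. INTRODUCTION

Let $\rho$ be a probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. The learner receives $m$ labelled examples $(x_i,y_i)$ drawn from $\rho$ and $n$ unlabelled examples $x'_j$ drawn from $\rho_X$, all independent.

The hypothesis space $\mathcal H$ is the separable RKHS of a measurable kernel $K$, normalized so that $K(x,x)\le1$. The target function $f_{\mathcal H}$ is the orthogonal projection of $f_\rho$ on the closure of $\mathcal H$ in $L^2(X,\rho_X)$. The loss of an estimate $f$ is $\|f-f_{\mathcal H}\|_\rho^2$, which for $f\in\mathcal H$ is its excess risk over $\mathcal H$.

Put
$$T_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},\qquad T_{\mathbf x'}=\frac1n\sum_{j=1}^nK_{x'_j}\otimes K_{x'_j},\qquad g_{\mathbf z}=\frac1m\sum_{i=1}^my_iK_{x_i}.$$
A regularization function $G_\lambda$ and a weight $w\in[0,1]$ define the estimator
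$$f^w_\lambda=G_\lambda(T_w)\,g_{\mathbf z},\qquad T_w=wT_{\mathbf x}+(1-w)T_{\mathbf x'}.\tag{1}$$

Caponnetto [3] studied the choice $w=m/(m+n)$. It treats all inputs alike, and we write $T_{\tilde{\mathbf x}}$ for the resulting *pooled* operator. He showed that unlabelled examples extend the optimal rates to source conditions of order $r<\frac12$, provided that $r+s\ge\frac12$. For $r\ge\frac12$ the optimal rate is reached without them [4, 9]. We ask what an unlabelled example is worth in the latter range, and whether pooling is the right way to use it.

Let $L_K$ be the integral operator of $K$ on $L^2(X,\rho_X)$, let $T=\int K_x\otimes K_x\,d\rho_X$, and let $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$. Throughout the paper
$$r\ge\tfrac12,\qquad 0<s<1,\qquad C>0,\qquad M>0,\qquad D\ge1$$
are fixed. Following [3], the prior $\mathcal P$ consists of the measures $\rho$ such that
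$$f_{\mathcal H}\in\operatorname{Im}L_K^r,\qquad\|L_K^{-r}f_{\mathcal H}\|_\rho\le C,\qquad \mathcal N(\lambda)\le D^2\lambda^{-s}\quad(0<\lambda\le1).\tag{2}$$
We write $|x|_+=\max(x,0)$ and
$$\theta=\frac s{2r+s},\qquad\alpha=\frac s{2r},\qquad\omega=\theta^\theta(1-\theta)^{1-\theta},\qquad Q=\frac CM.$$

The minimax risk will be a product of two factors. The first does not involve the unlabelled sample. Let $\mathcal S$ be the set of finitely supported positive measures $\nu$ on $(0,\infty)$ with $\int\frac t{t+x}\,d\nu(t)\le x^{-s}$ for all $x>0$, and put
$$V_*=\sup_{\nu\in\mathcal S}\int|1-t^{-r}|_+^2\,d\nu(t),\qquad R_m=\frac{C^{2\theta}}\omega\left(\frac{V_*D^2M^2}m\right)^{1-\theta}.\tag{3}$$
Every $\nu\in\mathcal S$ satisfies $\nu[L,\infty)\le2L^{-s}$, so $0<V_*\le2$. The quantity $R_m$ is Pinsker's risk [13], maximized over the spectra allowed by (2). It cancels in all our comparisons.

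The second factor carries the dependence on $\tau=\lim n/m$. For $u\in[0,1]$ and $b\geq 0$ define
$$b(u)=\min\left\{Q\sqrt u,\ (Q\sqrt u)^{\frac1{2r}}\right\},\qquad v_\tau(w,b)=(1+wb)^2+\frac{(1-w)^2b^2}\tau,$$
$$\Sigma_w(\tau)=\max_{u\in[0,1]}(1-u)^\alpha\,v_\tau(w,b(u)),\qquad\Sigma(\tau)=\min_{w\in[0,1]}\Sigma_w(\tau).\tag{4}$$
When $\tau=0$ only $w=1$ is allowed, and $v_0(1,b)=(1+b)^2$.

Definition (4) describes a game. Nature spends a fraction $u$ of the budget $C^2$ on making $f_{\mathcal H}$ as large as $Mb(u)$ on rare inputs of high leverage, where the labels have the opposite sign. This inflates the variance of (1) by the factor $v_\tau(w,b(u))$. Only the remaining fraction $1-u$ can produce bias.

Section 2 gives the minimax risk and its three regimes. Section 3 gives estimators that attain it, and the exact price of pooling. Sections 4, 5 and 6 contain the proofs.

## 2. THE MINIMAX RISK

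Let
$$\mathcal R(m,n)=\inf_{\hat f}\ \sup_{\rho\in\mathcal P}\ \mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2.$$
The infimum runs over all estimators, which may be randomized and may take values outside $\mathcal H$. We write $\mathcal R(m,\infty)$ for the same quantity when the estimator is given $\rho_X$.

**Theorem 1.** *Let $K$ be the linear kernel on the unit ball of $\ell^2$. If $m\to\infty$ and $n/m\to\tau\in[0,\infty)$, then*
$$\frac{\mathcal R(m,n)}{R_m}\to\Sigma(\tau)^{1-\theta},\qquad\frac{\mathcal R(m,\infty)}{R_m}\to1.$$
*If $\mathcal P$ is restricted to the measures with $f_\rho=f_{\mathcal H}$, the first limit is $1$ for every $\tau$. For every other kernel with $K(x,x)\le1$, these limits are upper bounds for the corresponding upper limits.*

The next theorem solves the game (4).

**Theorem 2.** *The function $(1-u)^\alpha(1+b(u))^2$ has a unique maximizer $u_0$ on $[0,1]$. Put*
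$$\tau_1=b(u_0),\qquad\tau_2=\frac{2rC^2}{sM^2}.$$
*Then $0<\tau_1<\tau_2$, the function $\Sigma$ is strictly decreasing on $[0,\tau_2]$, and*

1. *$\Sigma(\tau)=\Sigma(0)/(1+\tau)$ for $\tau\le\tau_1$, while $\Sigma(\tau)>\Sigma(0)/(1+\tau)$ for $\tau>\tau_1$;*
2. *$\Sigma(\tau)=1$ for $\tau\ge\tau_2$.*

*The minimum over $w$ in (4) is attained only at*
$$w_\tau=\frac1{1+\tau}\left|1-\frac\tau{\tau_1}\right|_+.\tag{5}$$

Since $R_{m+n}/R_m\to(1+\tau)^{-(1-\theta)}$, the two theorems give the following.

**Corollary 1.** *For the linear kernel on the unit ball of $\ell^2$, and $n/m\to\tau\in[0,\infty)$,*
$$\frac{\mathcal R(m,n)}{\mathcal R(m+n,0)}\to1\iff\tau\le\tau_1,\qquad\qquad\frac{\mathcal R(m,n)}{\mathcal R(m,\infty)}\to1\iff\tau\ge\frac{2rC^2}{sM^2}.$$

Thus a fraction $\tau_1/(1+\tau_1)$ of the labels of a supervised sample can be erased without changing the minimax risk to first order. At the other end, a bounded number of unlabelled examples per label replaces the marginal measure with no loss in the constant.

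If $r=\frac12$ or $C\le M$, then $b(u)=Q\sqrt u$ and the maximizations are elementary. The threshold $\tau_1$ is the positive root of $(1+\alpha)\tau_1^2+\alpha\tau_1=Q^2$, and
$$\Sigma(0)=(1+\tau_1)^2\left(1-\frac{\tau_1^2}{Q^2}\right)^\alpha,\qquad\Sigma(\tau)=\left(\frac\tau{\tau_2}\right)^\alpha\left(\frac{1+\alpha\tau_2/\tau}{1+\alpha}\right)^{1+\alpha}\quad(\tau_1\le\tau\le\tau_2).$$
For example, $r=s=\frac12$ and $C^2=2M^2$ give $\tau_1=1$, $\tau_2=4$ and $\Sigma(0)=2\sqrt2$.

In general, knowing $\rho_X$ is equivalent to multiplying the number of labels by $\Sigma(0)$. This factor always exceeds $1$, and it is of order $(C/M)^{1/r}$ for large $C/M$. The gain disappears when $f_\rho=f_{\mathcal H}$. It is unchanged, however, if one only imposes $\|f_\rho-f_{\mathcal H}\|_\rho\le\delta$ for a fixed $\delta>0$; this follows from Proposition 6(d).

We now compare with earlier work. The rate $m^{-2r/(2r+s)}$ is known, up to constants, from [3, 4, 9]. Blanchard and Mücke [2] also identified the order of the dependence on the radius and the noise level, in the well-specified model. The question of when unlabelled data change a minimax rate is examined in [8]. Exact constants go back to Pinsker [13] and Nussbaum [12], and were obtained in [10] for inner product kernels on high-dimensional spheres. In those models the design distribution is given and the regression function belongs to the class, so unlabelled data play no part.

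For a fixed distribution in a fixed dimension, unlabelled data are known to lower the asymptotic variance of misspecified linear regression [1, 5]. The variance in (13) below is the efficiency bound of that literature. To our knowledge, the minimax constant over (2) as a function of $\tau$, and the two thresholds, have not been found before.

Theorem 1 describes the worst case over kernels. It does not give the minimax risk of each individual kernel. Its lower bounds use only the compact set of points $ae_0+a'e_i$ of the unit ball with $i\ge1$ and $|a'|\le1/\log(i+2)$, so they also hold for a Mercer kernel on a compact space.

## 3. RISK BOUNDS FOR WEIGHTED AND POOLED METHODS

We take $G_\lambda(\sigma)=\lambda^{-1}G(\sigma/\lambda)$ and write $h(t)=tG(t)$. We call $G$ *admissible* if it is continuous on $[0,\infty)$ and $t^r(1-h(t))\to0$ as $t\to\infty$. Gradient flow is admissible, and so is regularized least squares when $r<1$. An admissible method has finite positive constants
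$$\beta(G)=\sup_{t\ge0}t^r|1-h(t)|,\qquad V(G)=\sup_{\nu\in\mathcal S}\int h^2\,d\nu.$$

**Theorem 3.** *Let $K$ be any kernel with $K(x,x)\le1$, and let $G$ be admissible. Let $n/m\to\tau\in[0,\infty)$, and let $w_m\in[0,1]$ tend to $w$, with $w_m=1$ if $\tau=0$. There is $\ell>0$ such that, for $\lambda=\ell m^{-1/(2r+s)}$,*
$$\limsup_{m\to\infty}\frac1{R_m}\sup_{\rho\in\mathcal P}\mathbb E\|f^{w_m}_\lambda-f_{\mathcal H}\|_\rho^2\le\beta(G)^{2\theta}\left(\frac{V(G)}{V_*}\,\Sigma_w(\tau)\right)^{1-\theta}.$$
*If $w_m=1$ and the supremum is restricted to $f_\rho=f_{\mathcal H}$, the same statement holds with $1$ in place of $\Sigma_w(\tau)$.*

Consider Pinsker's filter, modified so that it does not shrink the top of the spectrum:
$$h_L(t)=\Big|1-t^{-r}\min\{1,|2-t/L|_+\}\Big|_+,\qquad L\ge1.\tag{6}$$
It is admissible, with $\beta=1$ and $V\le V_*+2L^{-s}$. Hence the estimator (1), with filter (6), weight (5) and $L$ growing slowly enough, attains the risk in Theorem 1. Its tuning uses the parameters of the prior.

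The weight (5) is strictly smaller than the pooled weight $\bar w=1/(1+\tau)$ whenever $\tau>0$, and it vanishes for $\tau\ge\tau_1$. Mixing two covariance matrices is not a new device. Yuval and Rosset [15] mix the sample and population matrices in well-specified linear models, where the best mixture is an interior one.

The next theorem shows that no choice of filter makes up for pooling. Let $\mathcal R^{\rm pool}(m,n)$ be the minimax risk over the estimators that depend on the data only through $(T_{\tilde{\mathbf x}},g_{\mathbf z})$. They include all the estimators of [3], with arbitrary $G_\lambda$, and with $\lambda$ deterministic or computed from this pair.

**Theorem 4.** *Let $K$ be the linear kernel on the unit ball of $\ell^2$, and let $n/m\to\tau\in(0,\infty)$. Then*
$$\frac{\mathcal R^{\rm pool}(m,n)}{R_m}\to\Sigma_{\bar w}(\tau)^{1-\theta},\qquad\text{and}\qquad1<\frac{\Sigma_{\bar w}(\tau)}{\Sigma(\tau)}\le\frac43.$$
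*For $C=M$ and $\tau=2$, the last ratio tends to $\frac43$ as $s\to0$.*

The ratio $\Sigma_{\bar w}(\tau)/\Sigma(\tau)$ is the factor by which both sample sizes must grow for the best pooled estimator to match the minimax one.

In the proofs we divide the outputs by $M$. From now on $M=1$ and $Q=C$.

## 4. PROOF OF THEOREM 2

We use Fan's minimax theorem [6] in the following form. Let $\mathcal A$ be compact and convex, and let $\mathcal B$ be convex. If a real function on $\mathcal A\times\mathcal B$ is continuous and convex in its first argument and concave in its second, then $\min_{\mathcal A}\sup_{\mathcal B}=\sup_{\mathcal B}\min_{\mathcal A}$.

We also need two elementary minimizations. For $A\ge0$ and $E>0$,
$$\inf_{z>0}\left(Az^{1/\alpha}+E/z\right)=\omega^{-1}A^\theta E^{1-\theta}.\tag{7}$$
Moreover,
$$v^*_\tau(b):=\min_wv_\tau(w,b)=\begin{cases}(1+b)^2/(1+\tau)&\text{if }b\ge\tau,\\[2pt]1+b^2/\tau&\text{if }b<\tau.\end{cases}\tag{8}$$
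For $b>0$ the only minimizer in (8) is $w=|b-\tau|_+/(b(1+\tau))$. For $b<\tau$ one has $v^*_\tau(b)>(1+b)^2/(1+\tau)$.

**Proposition 1.** *For $A,E>0$ let $J(z,w,u)=A(1-u)z^{1/\alpha}+Ev_\tau(w,b(u))/z$. Then*
$$\min_{z>0}\ \max_{u\in[0,1]}J(z,w,u)=\omega^{-1}A^\theta\big(E\,\Sigma_w(\tau)\big)^{1-\theta}.$$
*Moreover $\Sigma(\tau)=\max_uF_\tau(u)$, where*
$$F_\tau(u)=(1-u)^\alpha v^*_\tau(b(u)),$$
*and $\log F_\tau$ is strictly concave on $[0,1)$.*

*Proof.* Since $r\ge\frac12$, both $b(u)$ and $b(u)^2$ are minima of concave functions. Hence $v_\tau(w,b(u))$ and $J$ are concave in $u$. The function $J$ is jointly convex in $(z,w)$, because $1/\alpha>1$ and $v_\tau$ is a sum of squares of affine functions of $w$.

Exchange $\inf_z$ with $\max_u$, and use (7) and $\theta=\alpha(1-\theta)$. This gives the first formula. The infimum is attained because $\max_uJ\to\infty$ at both ends of $(0,\infty)$. Exchanging $\inf_{z,w}$ with $\max_u$ gives the second formula.

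Finally, $v^*_\tau(b(u))$ is positive and concave, being a minimum of concave functions, and $\alpha\log(1-u)$ is strictly concave. ∎

*Proof of Theorem 2.* By Proposition 1, $F_\tau$ has a unique maximizer $u_\tau\in[0,1)$, which is also its only local maximizer. Near $0$ we have $b(u)=C\sqrt u$, so $F_0$ has infinite right derivative at $0$. Therefore $u_0>0$ and $\tau_1>0$.

*Step 1: the first threshold.* If $\tau<\tau_1$, then (8) gives $F_\tau=F_0/(1+\tau)$ near $u_0$. Hence $u_\tau=u_0$ and $\Sigma(\tau)=\Sigma(0)/(1+\tau)$. By continuity the same holds at $\tau=\tau_1$.

If $\tau>\tau_1$, then $\Sigma(\tau)\ge F_\tau(u_0)>\Sigma(0)/(1+\tau)$. In this case $b(u_\tau)\le\tau$. Otherwise $F_\tau=F_0/(1+\tau)$ near $u_\tau$, which forces $u_\tau=u_0$ and so $\tau_1>\tau$.

*Step 2: the second threshold.* For $\tau>0$ and small $u$,
$$F_\tau(u)=(1-u)^\alpha(1+C^2u/\tau).$$
Its logarithmic derivative at $0$ is $C^2/\tau-\alpha$. So $u_\tau=0$ if and only if $\tau\ge C^2/\alpha=\tau_2$. Since $F_\tau(0)=1$, we get $\Sigma(\tau)=1$ for $\tau\ge\tau_2$ and $\Sigma(\tau)>1$ for $\tau<\tau_2$. Since $u_{\tau_1}=u_0>0$, we also get $\tau_1<\tau_2$.

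For $b>0$, (8) is strictly decreasing in $\tau$. Hence $\tau<\tau'<\tau_2$ implies $\Sigma(\tau')=F_{\tau'}(u_{\tau'})<F_\tau(u_{\tau'})\le\Sigma(\tau)$.

*Step 3: the weight.* Suppose that $\Sigma_w(\tau)=\Sigma(\tau)$. Then $v_\tau(w,b(u_\tau))\le v^*_\tau(b(u_\tau))$. If $u_\tau>0$, this identifies $w$ as the minimizer in (8), which is (5) by Step 1.

If $u_\tau=0$, then $\Sigma_w(\tau)=1$. This forces $w=0=w_\tau$, because for $w>0$ one has $(1-u)^\alpha(1+wC\sqrt u)^2>1$ at small $u>0$. ∎

## 5. PROOF OF THEOREM 3

Fix $\ell>0$ and let $\lambda=\ell m^{-1/(2r+s)}$. Write
$$\hat T=T_{w_m},\qquad\Delta=\hat T-T,\qquad S=T+\lambda,\qquad\hat S=\hat T+\lambda.$$
All the $O$ and $o$ terms in this section are deterministic and uniform over $\rho\in\mathcal P$.

We use two known concentration inequalities. Let $\xi_1,\dots,\xi_k$ be i.i.d. self-adjoint Hilbert–Schmidt operators with average $\bar\xi$, and let $x\ge1$. Each of the following holds with probability at least $1-2e^{-x}$.

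- If $\|\xi_1\|_{\rm HS}\le1$, then $\|\bar\xi-\mathbb E\xi_1\|_{\rm HS}\le6x/\sqrt k$. See [3, Proposition 4].
- If $\|\xi_1\|\le U$ and $\mathbb E\xi_1^2\preceq W$, with $W\ne0$ of trace class, then for an absolute constant $c$
$$\|\bar\xi-\mathbb E\xi_1\|\le c\,x\,\log\!\Big(\frac{2e\operatorname{Tr}W}{\|W\|}\Big)\left(\frac Uk+\sqrt{\frac{\|W\|}k}\right).$$
See [11] and the appendix of [7].

We also use the following bound. If $A$ and $B$ are positive operators of norm at most $2$ with orthonormal eigenbases, and $a>0$, then
$$\|A^a-B^a\|\le c_a\|A-B\|_{\rm HS}^{\min(a,1)}.\tag{9}$$
For $a\le1$ this follows from $\|A^a-B^a\|\le\|A-B\|^a$; see [3, eq. (16)]. For $a>1$ the function $t^a$ is Lipschitz on $[0,2]$, and one compares the matrix entries of $A^a-B^a$ and $A-B$ between the two eigenbases.

The next proposition allows us to replace $\hat T$ by $T$ without losing a constant factor.

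**Proposition 2.** *There is an event $\Omega$, of probability at least $1-8e^{-\log^2m}$, on which*

1. *$\|S^a\hat S^{-a}-\mathrm{Id}\|=o(1)$ for $a=\frac12$ and for $a=r-\frac12$;*
2. *$\|\Phi(\hat T/\lambda)-\Phi(T/\lambda)\|=o(1)$ for every fixed continuous function $\Phi$ on $[0,\infty)$ with a finite limit at infinity.*

*Proof.* Apply the first concentration inequality to $K_x\otimes K_x$. Apply the second to $S^{-1/2}(K_x\otimes K_x)S^{-1/2}$, with $U=1/\lambda$ and $W=\lambda^{-1}(TS^{-1}+P)$, where $P$ is any rank one projector. Then $\|W\|\le2/\lambda$ and $\operatorname{Tr}W/\|W\|\le1+1/\lambda$.

Take deviation parameter $\log^2m$, and do this for both samples (for the labelled one only if $\tau=0$). On an event $\Omega$ of the stated probability we get
$$\|\Delta\|_{\rm HS}=O(m^{-1/2}\log^2m)=o(\lambda^r),\qquad\|S^{-1/2}\Delta S^{-1/2}\|\le\eta,$$
with $\eta=O((m\lambda)^{-1/2}\log^3m)$. Since $2r+s>1$, $\eta$ decays like a power of $m$. In particular $\hat S\succeq(1-\eta)S$, and $\|S^{-1/2}\Delta\hat S^{-1/2}\|\le2\eta$ for large $m$.

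The first claim is trivial for $a=0$. For $0<a\le\frac12$ we have
$$S^a\hat S^{-a}-\mathrm{Id}=-\frac{\sin\pi a}\pi\int_0^\infty t^{-a}\,S^a(S+t)^{-1}\Delta(\hat S+t)^{-1}\,dt.$$
The spectra of $S$ and $\hat S$ lie in $[\lambda,2]$. So the norm of the integrand is at most
$$2\eta\,t^{-a}\,\|S^{a+\frac12}(S+t)^{-1}\|\,\|\hat S^{\frac12}(\hat S+t)^{-1}\|\le2\eta\,t^{-a}\min\{(\lambda+t)^{a-1},4t^{-2}\}.$$
The integral is $O(\eta\log(1/\lambda))=o(1)$.

If $a=r-\frac12>\frac12$, then $r>1$ and $r>a$. By (9),
$$\|S^a\hat S^{-a}-\mathrm{Id}\|\le c_a\lambda^{-a}\|\Delta\|_{\rm HS}^{\min(a,1)}=o(1).$$

For the second claim, note that $\|\lambda\hat S^{-1}-\lambda S^{-1}\|=\lambda\|S^{-1}\Delta\hat S^{-1}\|\le2\eta$. This proves it when $\Phi(t)$ is a polynomial in $(1+t)^{-1}$. The general case follows from the Weierstrass theorem. ∎

Let $Z=g_{\mathbf z}-\hat Tf_{\mathcal H}$. Here we use the representative $f_{\mathcal H}=T^{r-1/2}\varphi$, with $\varphi\perp\ker T$ and $\|\varphi\|_{\mathcal H}\le C$. It satisfies $|f_{\mathcal H}(x)|\le C$. We have $\mathbb EZ=0$, and
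$$Z=\frac1m\sum_i\big(y_i-w_mf_{\mathcal H}(x_i)\big)K_{x_i}-\frac{1-w_m}n\sum_jf_{\mathcal H}(x'_j)K_{x'_j}.$$
By independence, every deterministic bounded operator $A$ satisfies
$$\mathbb E\|AZ\|_{\mathcal H}^2\le\frac{1+o(1)}m\int v_\tau\big(w,|f_{\mathcal H}(x)|\big)\,\|AK_x\|_{\mathcal H}^2\,d\rho_X(x).\tag{10}$$

The next proposition shows that bias and variance draw on the same budget.

**Proposition 3.** *Let $\Xi=\sqrt T\,G_\lambda(T)Z-\sqrt T\,(1-h(T/\lambda))f_{\mathcal H}$. For every $\rho\in\mathcal P$ and every $m$ there is $u\in[0,1]$ such that*
$$\mathbb E\|\Xi\|_{\mathcal H}^2\le\beta(G)^2C^2(1-u)\lambda^{2r}+\frac{D^2V(G)}{m\lambda^s}\,v_\tau(w,b(u))+o(\lambda^{2r}).$$

*Proof.* As in [3], we truncate $f_{\mathcal H}$ spectrally, but we do so at the level $\mu=\lambda^{1-s/2}$, far above $\lambda$. Let $P$ be the spectral projector of $T$ on $[\mu,\infty)$, and put
$$f'=Pf_{\mathcal H},\qquad f''=f_{\mathcal H}-f',\qquad u=\|P\varphi\|_{\mathcal H}^2/C^2.$$
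Since $\mathbb EZ=0$, the two terms of $\Xi$ can be treated separately.

*Bias.* We have $\mu/\lambda\to\infty$ and $t^r(1-h(t))\to0$. Hence
$$\|\sqrt T(1-h(T/\lambda))f_{\mathcal H}\|_{\mathcal H}^2\le\lambda^{2r}\big(\beta(G)^2C^2(1-u)+o(1)\big).$$

*Variance.* Since $\|T\|\le1$, we have $\|f'\|_{\mathcal H}\le C\sqrt u$. By Hölder's inequality and $\|f'\|_\rho\le\|f_\rho\|_\rho\le1$, we also have
$$\|f'\|_{\mathcal H}\le\|P\varphi\|_{\mathcal H}^{\frac1{2r}}\,\|f'\|_\rho^{1-\frac1{2r}}\le(C\sqrt u)^{\frac1{2r}}.$$
Thus $|f'(x)|\le b(u)$ for all $x$. As $|f''|\le C$, it follows that
$$v_\tau(w,|f_{\mathcal H}(x)|)\le v_\tau(w,b(u))+O(1)\,|f''(x)|.$$

Let $\Lambda(x)=\|\sqrt TG_\lambda(T)K_x\|_{\mathcal H}^2$, so that $\Lambda(x)=O(1/\lambda)$. The bound on $\mathcal N$ in (2) extends to all positive arguments, because $\operatorname{Tr}T\le1\le D$. So, if $\sigma_i$ are the positive eigenvalues of $T$, every finite part of the measure $D^{-2}\lambda^s\sum_i\delta_{\sigma_i/\lambda}$ belongs to $\mathcal S$. Therefore
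$$\int\Lambda\,d\rho_X=\operatorname{Tr}h(T/\lambda)^2\le D^2V(G)\lambda^{-s}.$$
On the other hand,
$$\int|f''|^2\Lambda\,d\rho_X=O(\mu^{2r}/\lambda)=O(\lambda^{-s/2}).$$
By the Cauchy–Schwarz inequality, $\int|f''|\Lambda\,d\rho_X=o(\lambda^{-s})$. Now apply (10) with $A=\sqrt TG_\lambda(T)$. ∎

*Proof of Theorem 3.* We have
$$f^{w_m}_\lambda-f_{\mathcal H}=G_\lambda(\hat T)Z-(1-h(\hat T/\lambda))f_{\mathcal H}.$$
Put $U_a=S^a\hat S^{-a}$, $\Phi_1(t)=(1+t)G(t)$ and $\Phi_2(t)=(1+t)^r(1-h(t))$. Both functions are continuous and have finite limits at infinity. Moreover
$$S^{\frac12}G_\lambda(\hat T)S^{\frac12}=U_{\frac12}\,\Phi_1(\hat T/\lambda)\,U_{\frac12}^*,$$
$$\lambda^{-r}S^{\frac12}\big(1-h(\hat T/\lambda)\big)S^{r-\frac12}=U_{\frac12}\,\Phi_2(\hat T/\lambda)\,U_{r-\frac12}^*.$$
By Proposition 2, on $\Omega$ these two operators change by $o(1)$ in norm when $\hat T$ is replaced by $T$. Since $\|S^{\frac12-r}f_{\mathcal H}\|_{\mathcal H}\le C$, on $\Omega$ we get
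$$\big\|\sqrt T(f^{w_m}_\lambda-f_{\mathcal H})-\Xi\big\|_{\mathcal H}\le o(1)\big(\|S^{-1/2}Z\|_{\mathcal H}+\lambda^r\big).$$

By (10), $\mathbb E\|S^{-1/2}Z\|_{\mathcal H}^2=O(\mathcal N(\lambda)/m)=O(\lambda^{2r})$. Outside $\Omega$ the loss is $O(\lambda^{-2})$, which contributes $o(\lambda^{2r})$ to the expectation. Recalling that $\|f\|_\rho=\|\sqrt Tf\|_{\mathcal H}$, we obtain from Proposition 3
$$\limsup_m\ m^{1-\theta}\sup_{\rho\in\mathcal P}\mathbb E\|f^{w_m}_\lambda-f_{\mathcal H}\|_\rho^2\le\max_uJ(\ell^s,w,u),$$
where $J$ has $A=\beta(G)^2C^2$ and $E=D^2V(G)$. Proposition 1 now provides $\ell$ and the stated bound.

If $w_m=1$ and $f_\rho=f_{\mathcal H}$, then $\mathbb E[(y-f_{\mathcal H}(x))^2\mid x]\le1$. So (10) holds with $1$ in place of $v_\tau$, and (7) gives the last assertion. ∎

## 6. PROOFS OF THEOREMS 1 AND 4

The lower bounds follow Pinsker's Bayesian scheme [13]. We first choose the spectrum and the prior variances.

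**Proposition 4.** *Let $A,E,\eta>0$. There are $\delta\in(0,1)$, a measure $\nu=\sum_j\nu_j\delta_{t_j}\in(1-\delta)\mathcal S$, and numbers $k_j>0$, such that*
$$E\sum_j\nu_jk_jt_j^{-2r}<A,\qquad E\sum_j\nu_j\frac{k_j}{1+k_j}>\omega^{-1}A^\theta(EV_*)^{1-\theta}-\eta.$$

*Proof.* Put $H_*=\omega^{-1}A^\theta(EV_*)^{1-\theta}$. We may assume that $\eta<H_*$. Let
$$H(z,\nu)=Az^2+E\int|1-zt^{-r}|_+^2\,d\nu(t).$$
The set $\mathcal S$ is invariant under the operation that divides $t$ by $\ell$ and multiplies the mass by $\ell^s$. Hence $\sup_{\nu\in\mathcal S}H(z,\nu)=Az^2+EV_*z^{-s/r}$, which is at least $H_*$ by (7).

The function $H$ is convex in $z$ and affine in $\nu$, and it exceeds $H_*$ for $z>\sqrt{H_*/A}$. Fan's theorem on $[0,\sqrt{H_*/A}]$ gives $\nu\in\mathcal S$ with $\min_{z\ge0}H(z,\nu)>H_*-\eta$.

This measure is nonzero, so the minimizer $z$ is positive. With $h_j=|1-zt_j^{-r}|_+$, stationarity reads $Az=E\sum_j\nu_jt_j^{-r}h_j$. Consequently the minimum equals $E\sum_j\nu_jh_j$.

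Discard the atoms with $h_j=0$, and put $k_j=h_j/(1-h_j)=h_jt_j^r/z$. Then $E\sum_j\nu_jk_jt_j^{-2r}=A$ and $k_j/(1+k_j)=h_j$. Finally, multiply $\nu$ by $1-\delta$, with $\delta$ small. ∎

We now construct the measures. The use of rare inputs with both high leverage and large residuals is an idea of Vaškevičius and Zhivotovskiy [14], who used it to bound from below the risk of constrained least squares. Here the unknown parameters also enter the marginal measure, which makes the unlabelled examples informative.

Fix the following data:

- $u\in[0,1)$, with $b=b(u)$ and $\gamma=1/\max(1,b)$, so that $\gamma b\le1$ and $\gamma^{2-4r}b^2=C^2u$;
- a law $\pi=(\pi_+,\pi_-)$ on $\{\pm1\}$ with mean $\bar y\in(-1,1)$, whose expectation we denote by $\langle\cdot\rangle$;
- a function $\psi:\{\pm1\}\to\mathbb R$ with $\langle(y-b)\psi\rangle=1$;
- a nonzero measure $\nu=\sum_j\nu_j\delta_{t_j}\in(1-\delta)\mathcal S$, and a number $L>0$.

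Let $\lambda=m^{-1/(2r+s)}$, $\epsilon^2=\lambda^{(1-s)/2}$ and $\bar\epsilon=\sqrt{1-\epsilon^2}$. Take $\lfloor D^2\nu_j\lambda^{-s}\rfloor$ *cells* of each type $j$, and number them $i=1,\dots,d$. Note that $d/m=O(\lambda^{2r})$. For a cell $i$ of type $j(i)$ put
$$\sigma_i=t_{j(i)}\lambda,\qquad q_i=\sigma_i/\epsilon^2.$$
Then $\sum_iq_i\to0$ and $mq_i\to\infty$.

Let $e_0,e_1,\dots$ be the canonical basis of $\ell^2$. For $\zeta\in[-L,L]^d$ and large $m$, define $\rho_\zeta$ as follows. With probability $1-\sum_iq_i$, the example is $(\gamma e_0,\gamma b)$. With probability $q_i$ it falls in cell $i$, and then
$$y\sim\pi,\qquad x=\bar\epsilon e_0+\epsilon\,\xi e_i,\qquad\xi\in\{\pm1\},\qquad\mathbb E[\xi\mid y]=\frac{\zeta_i\psi(y)}{\sqrt{mq_i}}.\tag{11}$$

The statistical analysis of one cell rests on the following limit.

**Proposition 5.** *For $g\in\{+,-,0\}$ let $\pi_g>0$ and $\psi_g\in\mathbb R$. Let $N\to\infty$, and let $N_g$ be integers with $N_g/N\to\pi_g$. Let the real parameter $\zeta$ have a fixed compactly supported law $\Pi$. Given $\zeta$, let $B$ and $W$ be vectors with three independent components, where $B_g$ is a sum of $N_g$ independent signs of mean $\zeta\psi_g/\sqrt N$, and $W_g$ is Gaussian with mean $\pi_g\psi_g\zeta$ and variance $\pi_g$. Let $\mathcal O$ be either the identity or the map*
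$$\mathcal O(k)=(k_+-k_-,\ k_++k_-+k_0).\tag{12}$$
*Then $\liminf\mathbb E\operatorname{Var}(\zeta\mid\mathcal O(B))\ge\mathbb E\operatorname{Var}(\zeta\mid\mathcal O(W))$.*

*Proof.* The vector $B$ takes values in a coset of $2\mathbb Z^3$. By the local de Moivre–Laplace theorem, on this coset $\mathbb P_\zeta(B=k)$ equals $(1+o(1))(2/\sqrt N)^3$ times the density of $W$ at $k/\sqrt N$. This holds uniformly for bounded $\zeta$ and $k/\sqrt N$.

The map $k\mapsto(k_+-k_-,\,k_++k_-+k_0,\,k_-)$ is unimodular, so the same statement holds in these coordinates. In case (12), sum over the values of the last coordinate in $[-R\sqrt N,R\sqrt N]$, and then let $R$ be large.

In both cases, let $p_\zeta$ be the density of $\mathcal O(W)$, and let $e\in\{2,3\}$ be its dimension. On a coset of $2\mathbb Z^e$ we have obtained
$$\mathbb P_\zeta(\mathcal O(B)=k)\ge(1-o(1))\,(2/\sqrt N)^e\,p_\zeta(k/\sqrt N),$$
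uniformly for bounded $\zeta$ and $k/\sqrt N$. Now
$$\mathbb E\operatorname{Var}(\zeta\mid\mathcal O(B))=\sum_k\min_a\int(a-\zeta)^2\,\mathbb P_\zeta(\mathcal O(B)=k)\,d\Pi(\zeta).$$
Up to a factor $1-o(1)$, this dominates a Riemann sum, over any fixed cube, of the continuous function
$$x\mapsto\min_a\int(a-\zeta)^2p_\zeta(x)\,d\Pi(\zeta).$$
The integral of this function over $\mathbb R^e$ is $\mathbb E\operatorname{Var}(\zeta\mid\mathcal O(W))$. ∎

**Proposition 6.** *Uniformly in $\zeta\in[-L,L]^d$, the measure $\rho_\zeta$ has the following properties.*

(a) *For large $m$, it satisfies the bound on $\mathcal N$ in (2).*

(b) $\|L_K^{-r}f_{\mathcal H}\|_\rho^2=C^2u+\lambda^s\sum_it_{j(i)}^{-2r}\zeta_i^2+o(1)$.

(c) *Every function $\hat f$ on $X$ determines numbers $\hat\zeta_i\in[-L-1,L+1]$, by a rule that does not involve $\zeta$, such that uniformly in $\hat f$*
$$\|\hat f-f_{\mathcal H}\|_\rho^2\ge\frac1m\sum_i(\hat\zeta_i-\zeta_i)^2-o(\lambda^{2r}).$$

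(d) $\|f_\rho-f_{\mathcal H}\|_\rho=o(1)$.

*Proof.* We work in the span of $e_0,\dots,e_d$. For $i\geq1$, the operator $T$ and the vector $g=\mathbb E[yx]$ have entries
$$T_{00}=\gamma^2+o(1),\qquad T_{ii}=\sigma_i,\qquad T_{0i}=T_{i0}=\bar\epsilon\,\zeta_i\langle\psi\rangle\sqrt{\sigma_i/m},$$
$$g_0=\gamma^2b+o(1),\qquad g_i=\zeta_i\langle y\psi\rangle\sqrt{\sigma_i/m}.$$
The other entries of $T$ vanish.

The coordinates $f_i$ of $f_{\mathcal H}$ solve $Tf=g$. Thus $f_i=(g_i-T_{0i}f_0)/\sigma_i$ for $i\ge1$, and
$$f_0\Big(T_{00}-\sum_iT_{0i}^2/\sigma_i\Big)=g_0-\sum_iT_{0i}g_i/\sigma_i.$$
Both sums are $O(d/m)$. Hence $T$ is invertible on this span, and
$$f_0=b+o(1),\qquad\sqrt{m\sigma_i}\,f_i=\zeta_i\langle(y-\bar\epsilon f_0)\psi\rangle=\zeta_i+o(1).$$

(a) For $t\in(0,1]$, the diagonal entries of $(T+t)^{-1}$ are at least $(T_{ii}+t)^{-1}$. Hence
$$\mathcal N(t)\le\frac1{1+t}+\sum_{i\ge1}\frac{\sigma_i}{\sigma_i+t}.$$
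The sum is at most $(1-\delta)D^2t^{-s}$, which settles the range $t\le t_0:=\delta^{1/s}$. For $t\ge t_0$ the sum is at most $\sum_i\sigma_i/t_0=o(1)$. So $\mathcal N(t)\le(1+t_0)^{-1}+o(1)\le1$ for large $m$.

(b) Put $a=r-\frac12$, so that $\|L_K^{-r}f_{\mathcal H}\|_\rho=\|T^{-a}f\|$. Let $T_\circ$ be the diagonal part of $T$. Then $\|T-T_\circ\|_{\rm HS}=O(\lambda^{r+1/2})$. If $a>0$, this is $o(\lambda)$, so $\|T^{-1}\|=O(1/\lambda)$. By (9),
$$\|T^{-a}T_\circ^a-\mathrm{Id}\|=O\big(\lambda^{-a+(r+\frac12)\min(a,1)}\big)=o(1).$$
The same conclusion is trivial for $a=0$. It remains to compute
$$\|T_\circ^{-a}f\|^2=T_{00}^{1-2r}f_0^2+\sum_i\sigma_i^{1-2r}f_i^2,$$
using $\gamma^{2-4r}b^2=C^2u$ and $\lambda^{-2r}/m=\lambda^s$.

(c) Each of the two points $x_i^\pm=\bar\epsilon e_0\pm\epsilon e_i$ has mass $(1+o(1))q_i/2$. Put $\hat f_i=(\hat f(x_i^+)-\hat f(x_i^-))/(2\epsilon)$. The inequality $a^2+a'^2\ge\frac12(a-a')^2$ gives
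$$\|\hat f-f_{\mathcal H}\|_\rho^2\ge(1-o(1))\sum_i\sigma_i(\hat f_i-f_i)^2.$$
Let $\hat\zeta_i$ be the point of $[-L-1,L+1]$ nearest to $\sqrt{m\sigma_i}\,\hat f_i$. The claim follows from $\sqrt{m\sigma_i}f_i=\zeta_i+o(1)$ and $d/m=O(\lambda^{2r})$.

(d) The difference $f_\rho-f_{\mathcal H}$ is $o(1)$ at $\gamma e_0$. It is bounded on the cells, whose total mass tends to $0$. ∎

*Proof of Theorems 1 and 4.* All the upper bounds on the risks follow from Theorem 3 with the filters (6). We take $w_m=w_\tau$ for $\mathcal R$, $w_m=m/(m+n)$ for $\mathcal R^{\rm pool}$, and $w_m=1$ when $f_\rho=f_{\mathcal H}$. An estimator that knows $\rho_X$ can draw $\lceil\tau_2m\rceil$ unlabelled examples by itself, and $\Sigma(\tau_2)=1$.

For the lower bounds we may assume that $\tau>0$. Indeed, $\mathcal R(m,n)$ is nonincreasing in $n$, and $\Sigma$ is continuous at $0$ by Theorem 2.

*Step 1: the choice of $\psi$.* Fix $u$ and $\bar y$. In Proposition 5 take $\pi_\pm$ from $\pi$, and take
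$$\pi_0=\tau,\qquad\psi_\pm=\psi(\pm1),\qquad\psi_0=\langle\psi\rangle.$$
We choose $\psi$ and $v>0$ such that $\langle(y-b)\psi\rangle=1$, and such that the Gaussian observation $\mathcal O(W)$ has Fisher information $1/v$ about $\zeta$.

For arbitrary estimators, $\mathcal O$ is the identity, and we set
$$v=1-\bar y^2+\frac{(\bar y-b)^2}{1+\tau},\qquad\psi(y)=\frac1v\left(y-\bar y+\frac{\bar y-b}{1+\tau}\right).\tag{13}$$
Direct computation gives $\langle(y-b)\psi\rangle=1$, and the information is $\langle\psi^2\rangle+\tau\langle\psi\rangle^2=1/v$.

For pooled estimators, $\mathcal O$ is the map (12). Multiply the second coordinate of $\mathcal O(W)$ by $\bar w$. The resulting vector has mean $\zeta\,(\langle y\psi\rangle,\langle\psi\rangle)$ and positive definite covariance
$$\Gamma=\begin{pmatrix}1&\bar w\bar y\\\bar w\bar y&\bar w\end{pmatrix}.$$
With $c=(1,-b)^\top$, put
$$v=c^\top\Gamma c=1+\bar w(b^2-2b\bar y).\tag{14}$$
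Since $\pi_\pm>0$, we can choose $\psi$ with $(\langle y\psi\rangle,\langle\psi\rangle)^\top=\Gamma c/v$. Then $\langle(y-b)\psi\rangle=1$, and the information is $c^\top\Gamma c/v^2=1/v$.

*Step 2: the prior.* Apply Proposition 4 with $A=C^2(1-u)$ and $E=D^2v$. Draw the $\zeta_i$ independently, from the centred Gaussian law of variance $k_{j(i)}v$ conditioned on $[-L,L]$.

Conditioning lowers the second moment. By Proposition 6(a), (b) and the law of large numbers, $\rho_\zeta\in\mathcal P$ with probability tending to $1$. The quantity $\frac1m\sum_i(\hat\zeta_i-\zeta_i)^2$ is always $O(\lambda^{2r})$. So Proposition 6(c) gives, for every estimator,
$$\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2\ge\frac1m\sum_i\mathbb E(\hat\zeta_i-\zeta_i)^2-o(\lambda^{2r}).\tag{15}$$
The expectation on the right includes the prior.

*Step 3: reduction to one cell.* Reveal to the estimator the cell, if any, of every example, and the label of every labelled example. The law of this information does not depend on $\zeta$. Given it, the pairs formed by $\zeta_i$ and the signs in cell $i$ are independent over $i$.

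The examples in cell $i$ form three groups: label $+1$, label $-1$, and unlabelled. Their sizes, divided by $N=mq_i$, tend in probability to $\pi_+$, $\pi_-$ and $\tau$. Let $B=(B_+,B_-,B_0)$ be the sums of the signs in the three groups. By (11), $B$ is sufficient for $\zeta_i$ and has the law described in Proposition 5.

The pair $(T_{\tilde{\mathbf x}},g_{\mathbf z})$ depends on the signs in cell $i$ only through
$$(g_{\mathbf z})_i=\frac\epsilon m(B_+-B_-),\qquad(T_{\tilde{\mathbf x}})_{0i}=\frac{\epsilon\bar\epsilon}{m+n}(B_++B_-+B_0),$$
that is, through (12).

In both cases, therefore, Proposition 5 and Fatou's lemma apply. They bound $\mathbb E(\hat\zeta_i-\zeta_i)^2$ from below by the Bayes risk of the Gaussian observation, minus $o(1)$. The error is uniform over estimators, and it is uniform in $i$ because there are finitely many types.

For the unconditioned Gaussian prior, this Bayes risk is $vk_j/(1+k_j)$. By Fatou's lemma again, the Bayes risk for the conditioned prior has lower limit at least this value as $L\to\infty$.

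*Step 4: conclusion.* Insert these bounds in (15). Let $m\to\infty$, then $L\to\infty$, then $\eta\to0$. By Proposition 4 and (3), the minimax risk under consideration, divided by $R_m$, has lower limit at least
$$\big((1-u)^\alpha v\big)^{1-\theta}.$$

In (13), let $\bar y\to-\min(1,b/\tau)$. Then $v\to v^*_\tau(b)$. Maximizing over $u$ gives $\Sigma(\tau)^{1-\theta}$, by Proposition 1.

In (14), let $\bar y\to-1$. Then $v\to1+\bar w(b^2+2b)=v_\tau(\bar w,b)$. Maximizing over $u$ gives $\Sigma_{\bar w}(\tau)^{1-\theta}$.

Finally take $u=0$ and $\bar y=0$ in (13), so that $v=1$ and $\psi(y)=y$. Then the marginal of $\rho_\zeta$ does not depend on $\zeta$. Moreover $f_\rho(e_0)=0$ and $f_\rho(x_i^\pm)=\pm\zeta_i/\sqrt{mq_i}$, so $f_\rho$ is linear. Hence the lower bound $1$ holds even if $\rho_X$ is known and $f_\rho=f_{\mathcal H}$. This proves Theorem 1 and the limit in Theorem 4.

*Step 5: the price of pooling.* Since $\bar w\ne w_\tau$, Theorem 2 gives $\Sigma_{\bar w}(\tau)>\Sigma(\tau)$.

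For the upper bound it is enough, by Proposition 1, to show that $v_\tau(\bar w,b)\le\frac43v^*_\tau(b)$ for all $b\geq0$. If $b\ge\tau$, the ratio $v_\tau(\bar w,b)/v^*_\tau(b)$ equals $1+\tau/(1+b)^2$, which is at most $\frac54$. If $b<\tau$, then
$$(1+\tau)\big(4v^*_\tau(b)-3v_\tau(\bar w,b)\big)=(1-b)^2+\frac{(\tau-2b)^2}\tau\ge0.$$

For sharpness let $C=1$ and $\tau=2$, so that $b(1)=1$. As $s\to0$ we have $\alpha\to0$. Hence $\Sigma_{\bar w}(2)\to v_2(\frac13,1)=2$ and $\Sigma(2)\to v_2^*(1)=\frac32$. ∎
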